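# Logarithmically Many Points per Term Suffice for Score-Distributional Threshold Optimization under Term Independence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive classifier must reset its threshold whenever its query changes, without keeping its history. We determine how much it has to remember when a score is a linear combination of $m$ independent term weights.

We show that *any* weight distribution can be rounded to $O(\varepsilon^{-1}\log m)$ points so that, for every query and threshold, the decision on a random document changes with probability at most $\varepsilon$. The rounding depends neither on the query nor on the other terms, and needs no moment or smoothness assumption. The earlier bounds known to us are polynomial in $m$. Ours is optimal up to a constant among non-negative summaries of non-negative weights. Moreover, any deterministic data structure giving all score tails within $\varepsilon$ needs $\Omega(m\varepsilon^{-1}\log m)$ bits in the worst case.

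With a further factor $O(\log^2(1/\delta))$ in size, every tail probability $T$ is preserved within $\varepsilon T+\delta$. At a polylogarithmic overhead, the summaries can be maintained deterministically in one pass. They give thresholds that are near-optimal, within the independence model, for the F-measure and linear utility, even when relevant documents are rare. For independent groups of $d$ arbitrarily dependent terms with finitely supported weights, $\mathrm{poly}(d/\varepsilon)\log m$ points per group preserve all score tails within $\varepsilon$.

## 1. INTRODUCTION

A filtering system scores each arriving document against a query, and delivers it if the score exceeds a threshold. The best threshold depends on how the scores of relevant and non-relevant documents are distributed. Relevant documents are usually rare, so what matters about the non-relevant ones is the far *tail* of their distribution.

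An *adaptive* system also revises its query, and each revision changes the score of every document seen so far. Statistics of past scores are then out of date. The system needs a summary of the documents themselves, from which it can recover the score distribution of a query that has not been formulated yet. This summary should be small, and it should be updated *incrementally*.

A. Arampatzis and A. van Hameren in [2] have approached the problem with their *score-distributional* (S-D) optimization. Their most accurate model derives the score distribution from the weight distributions of the individual terms, but leaves the form of these distributions open. Their practical model uses a Gaussian and an exponential curve. In both, the small memory comes from assuming a shape.

We show that no shape has to be assumed. A short list of points per term reproduces the accurate model for all queries at once, whatever the weight distributions are. The difficulty is that a score adds up many terms, and so the errors in their summaries could add up as well. We construct summaries for which they do not.

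## 2. SUMMARIZING SCORES

A document is a tuple of weights $[\omega_1,\dots,\omega_m]$, where $m\ge2$. A query is any $\boldsymbol q\in\mathbb R^m$, and the score is

$$S=\sum_{i=1}^m X_i,\qquad X_i=q_i\omega_i .$$

As in [2], the weights of a document do not change after its arrival. Changing factors such as *idf* may be absorbed into $\boldsymbol q$. Except in Sec. 4.3, we adopt the model of [2].

**ASSUMPTION 1.** *Within a class of documents, the weights $\omega_i$ are independent.*

We write $F_i$ for the distribution of $\omega_i$, including any mass at zero, and $T(\boldsymbol q,\theta)=\mathsf P(S>\theta)$ for the tail. If $r$ of $n$ documents are relevant, the model predicts that threshold $\theta$ retrieves

$$R_+=r\,T_{\rm r}(\boldsymbol q,\theta),\qquad N_+=(n-r)\,T_{\rm nr}(\boldsymbol q,\theta) \tag{1}$$

relevant and non-relevant documents. The S-D optimization maximizes an effectiveness measure of these two numbers. Throughout, $\log$ has base 2.

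### 2.1 Parametric Fits

The practical method of [2] keeps an $m\times m$ matrix for the Gaussian, and a buffer of high-scoring documents for the exponential. S. Robertson in [20] has pointed out theoretical difficulties with several such pairs of curves, and [3] reviews the evidence for the candidates. These fits are useful, but they carry no error bound for an arbitrary query and weighting scheme.

### 2.2 Document Buffers

By Vapnik–Chervonenkis theory, a random buffer of $O(m/\varepsilon^2)$ documents gives all tails within $\varepsilon$ [10]. This needs no independence. However, it takes up to $O(m/\varepsilon^2)$ numbers per term, and it cannot resolve a tail smaller than the inverse of its length.

L. Hu et al. in [16] have studied encodings that preserve every test of a family with probability $1-\varepsilon$. For linear tests they need only $O(m\log(1/\varepsilon))$ bits per document, again without independence. Their encoder treats all coordinates jointly and may have exponentially many codewords, so it does not by itself give a small summary of a class.

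### 2.3 Term-by-Term Discretization

Under Assumption 1, it is natural to discretize each $F_i$ separately. The usual analysis adds the errors of the summands, which calls for about $m/\varepsilon$ points per term. Discretization for sums has been used by L. Cohen et al. in planning [7]. P. Gopalan et al. have used it for linear threshold functions, with polynomially many points and a fourth-moment assumption [15].

Quantile summaries [1, 8, 18] can be maintained incrementally, but their guarantees concern one variable and do not survive addition. For example, biasing a fair coin by $1/\sqrt m$ changes its tails by a relative error of only $O(1/\sqrt m)$. It changes the distribution function of the sum of $m$ such coins by a constant.

Our method has the following advantages under Assumption 1.

1. Its size per term is logarithmic in $m$, for all weight distributions.
2. Resolving tails down to $\delta$ costs a power of $\log(1/\delta)$, rather than a factor $1/\delta$.
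3. It is deterministic and valid for all queries simultaneously. The query may therefore depend on the history in any way.

## 3. THE FREEZE-AND-SPLIT SUMMARY

Let $Q$ be the non-decreasing quantile function of a distribution $F$, and represent the weight as $\omega=Q(U)$ with $U$ uniform on $(0,1)$. A *cell* is an open interval $I\subset(0,1)$. Its *mass* is its length, and its *width* is $\sup_I Q-\inf_I Q$. We ignore the finitely many endpoints of cells.

Fix an integer $K\ge2$, and put $L=\lceil\log m\rceil$. Divide $(0,1)$ into $2K$ *active* cells of equal mass. Then, for $\ell=0,\dots,L-1$:

- freeze the $K$ narrowest active cells, breaking ties by a fixed rule, and give them *level* $\ell$,
- split each of the other $K$ into two active cells of equal mass.

The $2K$ cells still active at the end get level $L$. There are $K(L+2)$ cells in all.

The rounded weight $\hat\omega$ is the mean of $Q$ over the cell containing $U$. On a cell of infinite width, we use any value that $Q$ takes there. The *summary* $\hat F$ is the distribution of $\hat\omega$. We round every term in this way, with independent $U_i$, and write $\hat S=\sum_i q_i\hat\omega_i$.

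**THEOREM 1.** *Under Assumption 1, for arbitrary $F_1,\dots,F_m$ and all $\boldsymbol q$ and $\theta$,*

$$\mathsf P\big(\mathbf 1[S>\theta]\ne\mathbf 1[\hat S>\theta]\big)\le\frac{172}{K}.$$

*In particular, for $0<\varepsilon\le1/2$, summaries with $O(\varepsilon^{-1}\log m)$ points per term give every tail within $\varepsilon$.*

The proof is in App. A. Since the theorem concerns individual decisions, it also shows that a weight can be coded in $\log(1/\varepsilon)+\log\log m+O(1)$ bits.

The construction works because the cells at level $\ell+1$ come from cells at least as wide as those at level $\ell$. A weight at level $\ell+1$ is therefore spread over many intervals, each as long as the largest rounding error at level $\ell$. That level is also at least half as likely as level $\ell$. Every source of rounding error thus comes with a comparably frequent source of spread about $K$ times larger. Adding terms increases both together, so the score seldom lies within rounding distance of the threshold.

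Several ingredients are borrowed. Using the outer part of a distribution to hide errors made in its inner part goes back to A. Kolmogorov [17]. Treating the few largest summands separately is standard for threshold functions [22]. Unbiased rounding is central to approximate knapsack counting [12, 13], and cells are represented by their means in the t-digest [11]. To our knowledge, the refinement by *rank of width* and the resulting bounds are new.

## 4. SCORE DISTRIBUTIONS

### 4.1 Accuracy on the Tail

An error $\varepsilon$ in $T_{\rm nr}$ is multiplied by $n-r$ in (1), and may overwhelm the relevant documents. Cutting the cells further, near both ends of each level, makes the error relative.

**THEOREM 2.** *Let $0<\varepsilon,\delta\le1/2$. Every distribution has a rounding to $O(\varepsilon^{-1}\log^2(1/\delta)\log m)$ points, depending only on that distribution and on $m,\varepsilon,\delta$, with the following property. Under Assumption 1, for all $\boldsymbol q$ and $\theta$,*

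$$\mathsf P\big(\mathbf 1[S>\theta]\ne\mathbf 1[\hat S>\theta]\big)\le\varepsilon\,\mathsf P(S>\theta)+\delta .$$

The construction and proof are in App. B.

### 4.2 Fewer Points?

In App. C we show that neither factor in $\varepsilon^{-1}\log m$ can be removed.

**THEOREM 3.** *Let $m\ge16$ and $0<\varepsilon\le1/100$.*

*(a) There is a distribution $F$ on $[0,\infty)$ with the following property. If $\hat F$ is supported on $[0,\infty)$, and replacing $F_1=\dots=F_m=F$ by $\hat F$ changes no tail by more than $\varepsilon$, then $\hat F$ has $\Omega(\varepsilon^{-1}\log m)$ support points.*

*(b) A deterministic data structure that is built from $F_1,\dots,F_m$, and returns every tail within $\varepsilon$, needs $\Omega(m\varepsilon^{-1}\log m)$ bits in the worst case.*

*Both statements hold already for queries in $\{0,1\}^m$.*

Part (b) allows the terms to be summarized jointly and in any form. It counts bits, whereas our upper bounds count real numbers. The hard distributions span many orders of magnitude, and a particular weighting scheme may well need less.

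### 4.3 Dependent Terms

Related terms tend to occur together. The logarithmic growth with $m$ persists if such dependencies are confined to groups.

**THEOREM 4.** *Let $0<\varepsilon\le1/2$. Every finitely supported distribution on $\mathbb R^d$ has a summary on $O(d^9\varepsilon^{-6}\log m)$ of its own support points, depending only on that distribution and on $m,\varepsilon$, with the following property. If $\boldsymbol\omega_1,\dots,\boldsymbol\omega_m$ are independent, and each of their distributions is replaced by its summary, then*

$$\mathsf P\Big(\sum_i\langle\boldsymbol q_i,\boldsymbol\omega_i\rangle>\theta\Big)$$

*changes by at most $\varepsilon$, for all $\boldsymbol q_1,\dots,\boldsymbol q_m\in\mathbb R^d$ and all $\theta$.*

The proof is in App. D. This theorem concerns distributions rather than individual decisions, and we do not claim that its exponents are optimal.

## 5. INCREMENTAL S-D OPTIMIZATION

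### 5.1 Incrementality

Let the documents of a class arrive in any order. Take $F_i$ to be the empirical distribution of the weights of term $i$ so far, and let $T$ be the resulting tail under Assumption 1. This is the accurate model of [2], estimated from the *entire* history. We count arithmetic operations and comparisons of real numbers at unit cost.

**THEOREM 5.** *Let $0<\varepsilon,\delta\le1/2$, and let $\bar n\ge2$ be a known bound on the number of documents. A deterministic one-pass algorithm maintains one distribution per term such that their tail $\tilde T$ satisfies, at all times and for all $\boldsymbol q,\theta$, whichever of the following is chosen:*

*(a) $|\tilde T-T|\le\varepsilon$, using $O(\varepsilon^{-1}\log m\,\log^2\bar n)$ numbers per term;*

*(b) $|\tilde T-T|\le\varepsilon T+\delta$, using $O\big(\varepsilon^{-1}\log m\,\log^2\bar n\,\log^2(\delta^{-1}\log\bar n)\big)$ numbers per term.*

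*The amortized time per non-zero weight is logarithmic in the storage per term.*

The algorithm and its proof are in App. E.

### 5.2 Threshold Accuracy

Consider the F-measure and the linear utilities, the latter up to an additive constant:

$$M_F=\frac{2R_+}{r+R_++N_+},\qquad M_U=aR_+-bN_+\quad(a,b>0).$$

Assume $0<r<n$, and let $\rho=r/(n-r)$.

**COROLLARY 1.** *Use Theorem 5(a) for the relevant class, and Theorem 5(b) with $\delta\le\varepsilon\rho$ for the non-relevant class. For any query, choose the threshold that is optimal according to the summaries. Measured in the full model (1), it loses at most $8\varepsilon$ in $M_F$, or at most $5\varepsilon(a+b)r$ in $M_U$, against the optimal threshold.*

*Proof.* At every threshold,

$$|\tilde R_+-R_+|\le\varepsilon r,\qquad|\tilde N_+-N_+|\le\varepsilon(N_++r). \tag{2}$$

The denominator $B=r+R_++N_+$ therefore satisfies $|\tilde B-B|\le2\varepsilon B$. Since $\tilde M_F\le1$,

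$$|\tilde M_F-M_F|\le\frac{2|\tilde R_+-R_+|}{B}+\tilde M_F\frac{|\tilde B-B|}{B}\le4\varepsilon .$$

Applying this at the true and the chosen optimum gives the first claim.

For the utility, retrieving nothing has value zero. Hence $bN_+\le ar$ at the true optimum, where (2) gives $|\tilde M_U-M_U|\le2\varepsilon(a+b)r$. Likewise $b\tilde N_+\le ar$ at the chosen optimum. There, (2) gives $N_++r\le2(\tilde N_++r)$, and so $|\tilde M_U-M_U|\le3\varepsilon(a+b)r$. The loss is at most the sum of the two errors. ∎

Only a lower bound on $\rho$ is needed in advance, and the memory depends on it polylogarithmically.

### 5.3 Evaluating a Query

To obtain the score distribution of a new query, scale the stored distributions by the $q_i$. Then repeatedly summarize them and convolve them in pairs, until one distribution remains.

Each of the $L$ rounds is covered by Theorem 2, since it rounds at most $m$ independent summands. With accuracies $\varepsilon/(2L)$ and $\delta/(2L)$, Lemma 3 in App. B bounds the total error by $\varepsilon\tilde T+\delta$. The cost is $m\varepsilon^{-2}\,\mathrm{polylog}(m\bar n/(\varepsilon\delta))$ operations. Taking $\delta=\varepsilon$ for the relevant class, and dividing all accuracies by three in both stages, preserves (2). A scan over the resulting points then finds the threshold.

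Computing a tail for one *known* query is the subject of approximate knapsack counting [6, 12, 13]. We claim no improvement on that problem.

## 6. CONCLUSIONS

Under term independence, score distributions can be modeled for all future queries without choosing a parametric family. We have shown that $O(\varepsilon^{-1}\log m)$ points per term suffice, and that this order is necessary in the sense of Theorem 3. With polylogarithmic overheads, the summaries are accurate on the tail, can be maintained incrementally, and give near-optimal thresholds within the model. Theorems 1–5 use nothing specific to documents, so they apply to any weighted sum of independent variables.

Three limitations remain. Dependencies across the whole vocabulary are not covered. The bias that arises when only retrieved documents are judged is a separate problem. Finally, our constants are large and we have run no experiments, so the number of points needed on real collections is still unknown.

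## 7. REFERENCES

[1] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, and K. Yi. Mergeable Summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

[2] A. Arampatzis and A. van Hameren. The Score-Distributional Threshold Optimization for Adaptive Binary Classification Tasks. In *SIGIR*, 2001.

[3] A. Arampatzis, S. Robertson, and J. Kamps. Score Distributions in Information Retrieval. In *ICTIR*, 2009.

[4] B. Awerbuch and R. Kleinberg. Online Linear Optimization and Adaptive Routing. *Journal of Computer and System Sciences*, 74(1), 2008.

[5] S. Bobkov and G. Chistyakov. On Concentration Functions of Random Variables. *Journal of Theoretical Probability*, 28, 2015.

[6] L. Chen, B. Ma, Y. Mao, and G. Zhang. Approximately Counting Knapsack Solutions in Almost Linear Time. arXiv:2611.41067, 2026.

[7] L. Cohen, T. Grinshpoun, and G. Weiss. Optimal Approximation of Random Variables for Estimating the Probability of Meeting a Plan Deadline. In *AAAI*, 2018.

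[8] G. Cormode, Z. Karnin, E. Liberty, J. Thaler, and P. Veselý. Relative Error Streaming Quantiles. arXiv:2004.01668, 2020.

[9] D. Darling. The Influence of the Maximum Term in the Addition of Independent Random Variables. *Transactions of the AMS*, 73, 1952.

[10] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[11] T. Dunning and O. Ertl. Computing Extremely Accurate Quantiles Using t-Digests. arXiv:1902.04023, 2019.

[12] M. Dyer. Approximate Counting by Dynamic Programming. In *STOC*, 2003.

[13] W. Feng and C. Jin. Approximately Counting Knapsack Solutions in Subquadratic Time. arXiv:2410.22267, 2024.

[14] L. Goldstein. Bounds on the Constant in the Mean Central Limit Theorem. *Annals of Probability*, 38(4), 2010.

[15] P. Gopalan, R. O'Donnell, Y. Wu, and D. Zuckerman. Fooling Functions of Halfspaces under Product Distributions. arXiv:1001.1593, 2010.

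[16] L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication Complexity of Universal Features. arXiv:2610.27402, 2026.

[17] A. Kolmogorov. Two Uniform Limit Theorems for Sums of Independent Random Variables. *Theory of Probability and its Applications*, 1(4), 1956.

[18] J. Munro and M. Paterson. Selection and Sorting with Limited Storage. *Theoretical Computer Science*, 12, 1980.

[19] V. Petrov. *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

[20] S. Robertson. On Score Distributions and Relevance. In *ECIR*, 2007.

[21] M. Rudelson and R. Vershynin. Small Ball Probabilities for Linear Images of High-Dimensional Distributions. *International Mathematics Research Notices*, 2015.

[22] R. Servedio. Every Linear Threshold Function has a Low-Weight Approximator. *Computational Complexity*, 16, 2007.

## APPENDIX

## A. ACCURACY OF THE SUMMARY

Fix $\boldsymbol q$ and $\theta$, and discard the terms with $q_i=0$. We say that a rounding step *flips* the decision if it changes whether the score exceeds $\theta$.

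For one term, let $w_\ell$ be the largest width frozen in round $\ell$. It is finite, because $K\ge2$ and at most two active cells have infinite width. Level $\ell<L$ has mass $2^{-\ell-1}$, and level $L$ has mass $2^{-L}\le1/m$.

When $U_i$ lies in level $\ell$, define the *noise* and the *spread* of term $i$, using that term's own widths, by

$$\nu_i=\begin{cases}|q_i|w_\ell,&\ell<L,\\ \infty,&\ell=L,\end{cases}\qquad s_i=\begin{cases}0,&\ell=0,\\ |q_i|w_{\ell-1},&\ell\ge1.\end{cases} \tag{3}$$

The pairs $(\nu_i,s_i)$ are independent for different $i$.

**LEMMA 1.**

*(i) Given the level of $U_i$, each cell has probability at most $1/K$, and $X_i$ varies by at most $\nu_i$ on it.*

*(ii) Given the level, $X_i$ lies in any open interval of length $s_i$ with probability at most $4/K$.*

*(iii) For every $g:[0,\infty]\to[0,1]$, we have $\mathsf E\,g(\nu_i)\le2\,\mathsf E\,g(s_i)+1/m$.*

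*Proof.* Part (i) holds by construction.

For (ii), assume $s_i>0$. The cells of level $\ell$ are halves of the $K$ cells split in round $\ell-1$. Each of these parents has width at least $w_{\ell-1}$ and conditional probability at most $2/K$. Take a closed interval shorter than $w_{\ell-1}$. Its preimage under $Q$ is an interval that cannot contain a whole parent, so it meets at most two parents. Its conditional probability is thus at most $4/K$. An open interval of length $w_{\ell-1}$ is an increasing union of such closed intervals, and (ii) follows by scaling.

For (iii), level $L$ contributes at most $1/m$ to the left side. For $\ell<L$, the noise at level $\ell$ equals the spread at level $\ell+1$, which has at least half the mass. ∎

With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, put

$$\Gamma(t)=\sum_i\min(1,\nu_i^2/t^2),\qquad\sigma^2=\sum_i s_i^2 .$$

The next lemma removes the dependence on $m$.

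**LEMMA 2.** $\mathsf E\,\Gamma(\sigma)\le5$.

*Proof.* The quantity $\sigma_i^2=\sum_{j\ne i}s_j^2$ is independent of $(\nu_i,s_i)$. Conditioning on it and using Lemma 1(iii),

$$\mathsf E\min\Big(1,\frac{\nu_i^2}{\sigma^2}\Big)\le\mathsf E\min\Big(1,\frac{\nu_i^2}{\sigma_i^2}\Big)\le\frac1m+2\,\mathsf E\min\Big(1,\frac{s_i^2}{\sigma_i^2}\Big)\le\frac1m+4\,\mathsf E\frac{s_i^2}{\sigma^2}.$$

The last step uses $\sigma^2\le2\max(s_i^2,\sigma_i^2)$. Now sum over $i$. ∎

We also need a consequence of theorems of Rogozin and Ball [21, Theorem 1.2]. *If independent variables $Y_i$ have densities at most $c$, and $\sum a_i^2=1$, then $\sum a_iY_i$ has density at most $\sqrt2\,c$.* As in [5], we apply it after smoothing with uniform variables.

*Proof of Theorem 1.* Condition on all levels. The terms remain independent, and $\sigma$ and $\Gamma=\Gamma(\sigma)$ become constants. Call a term *light* if $\nu_i\le\sigma$, and *heavy* otherwise. There are at most $\Gamma$ heavy terms, and $\sum_{\rm light}\nu_i^2\le\Gamma\sigma^2$.

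We first round all light terms at once, obtaining a score $S'$. If $\sigma=0$, this changes nothing, so assume $\sigma>0$. Let $\mathcal G$ be the information consisting of the cells of the light terms and the $U_i$ of the heavy ones. It determines $S'$. Given $\mathcal G$, the error $D=S-S'$ is a sum of independent centered variables with ranges at most $\nu_i$. Its variance is therefore at most $\Gamma\sigma^2/4$.

Let $V_i$ be new independent variables, uniform on $(-\frac12,\frac12)$, and put $W=\sum s_iV_i$. When $s_i>0$, Lemma 1(ii) shows that $X_i/s_i+V_i$ has density at most $4/K$. Apply the quoted theorem with $a_i=s_i/\sigma$. Adding the independent terms with $s_i=0$ cannot increase a density bound, so $S+W$ has density at most $6/(K\sigma)$.

Put $h=\sigma\sqrt{1+\Gamma}$. Given $\mathcal G$, the variable $D+W$ is centered with variance at most $h^2/4$. By Chebyshev's inequality, $|D+W|\le h$ with conditional probability at least $3/4$. Since $S+W=S'+(D+W)$, every interval $I$ of length $h$ satisfies

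$$\mathsf P(S'\in I)\le\frac43\cdot3h\cdot\frac{6}{K\sigma}=\frac{24\sqrt{1+\Gamma}}{K}.$$

A flip requires $|D|\ge|S'-\theta|$. If $jh\le|S'-\theta|<(j+1)h$ with $j\ge1$, this has probability at most $1/(4j^2)$ given $\mathcal G$. Summing over both sides of $\theta$, the light terms cause a flip with probability at most

$$2\Big(1+\sum_{j\ge1}\frac1{4j^2}\Big)\frac{24\sqrt{1+\Gamma}}K\le\frac{68\sqrt{1+\Gamma}}K .$$

Next we round the heavy terms one at a time. Given all other $U_j$, the decision asks whether $\omega_i$ lies in a half-line. Since $Q$ is monotone, at most one cell has values both inside and outside this half-line. On every other cell, the rounded weight lies on the same side as the original. By Lemma 1(i), each step flips with probability at most $1/K$.

Averaging over the levels, Lemma 2 and Jensen's inequality bound the total by

$$\frac{\mathsf E\big(68\sqrt{1+\Gamma}+\Gamma\big)}K\le\frac{68\sqrt6+5}{K}<\frac{172}K .\qquad∎$$

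## B. RELATIVE ACCURACY ON THE TAIL

We use the Chernoff bounds for a sum $Z$ of independent variables in $[0,1]$. If $\mathsf EZ\le\mu$, then $\mathsf P(Z\ge2\mu)\le e^{-\mu/3}$. If $\mathsf EZ\ge\mu$, then $\mathsf P(Z\le\mu/2)\le e^{-\mu/8}$.

**LEMMA 3.** *Let $p_0,\dots,p_H\ge0$ satisfy $|p_j-p_{j-1}|\le d_j\le\eta p_{j-1}+\gamma$, where $\gamma\ge0$ and $0<\eta\le1/H$. Then $\sum_{j=1}^H d_j\le2H(\eta p_0+\gamma)$.*

*Proof.* We have $\eta p_j+\gamma\le(1+\eta)(\eta p_{j-1}+\gamma)$, and $\sum_{j<H}(1+\eta)^j\le(e^{H\eta}-1)/\eta\le2H$. ∎

The next lemma compares the mass near a threshold with the mass beyond it. Moving nearby points across a threshold in order to count them is an idea from knapsack counting [12, 13].

**LEMMA 4.** *Let $k\ge80$, $K\ge2400k$ and $t>0$. Let $a_i\in[0,1]$ satisfy $\sum a_i^2=k/2$. Let $S$ be a sum of independent $X_i$, each lying in any open interval of length $a_it$ with probability at most $4/K$. Then, for every $\theta$,*

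$$\mathsf P(|S-\theta|\le kt)\le\frac{1200k}{K}\,\mathsf P(S>\theta)+2e^{-k/80}.$$

*Proof.* Write $X_i=f_i(V_i)$, with $f_i$ non-decreasing and the $V_i$ independent and uniform on $(0,1)$. For $0<v<1-5/K$, the interval $[f_i(v),f_i(v+5/K)]$ has probability at least $5/K$, so its length is at least $a_it$. With $u=300/K$, it follows that

$$f_i(v+u)-f_i(v)\ge60a_it\qquad(0<v<1-u).$$

Let $\beta(v)=\max(0,\min(v,1-u-v))$. This function is 1-Lipschitz, and its integral is $(1-u)^2/4\ge1/5$. Independently for each $i$, increase $V_i$ by $u$ with probability $a_i\beta(V_i)$. Call the resulting score $S^+$.

The sum of $a_i$ over the moved indices has mean at least $k/10$. It exceeds $k/20$ except with probability $e^{-k/80}$, and then $S^+>S+3kt$. Hence

$$\mathsf P(S\ge\theta-kt)\le\mathsf P(S^+>\theta+kt)+e^{-k/80}. \tag{4}$$

Relative to the uniform distribution, the moved vector has density

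$$\Lambda=\prod_i(1+\zeta_i),\qquad\zeta_i=a_i\big(\beta(V_i-u)-\beta(V_i)\big).$$

The $\zeta_i$ are independent and centered, with $|\zeta_i|\le a_iu$. For $p=2/u$, Hoeffding's lemma gives

$$\mathsf E\Lambda^p\le\mathsf E\,e^{p\sum\zeta_i}\le e^{p^2u^2k/4}=e^k .$$

Consequently $\mathsf E\big(\Lambda\,\mathbf 1[\Lambda>e^{2ku}]\big)\le e^{k-2ku(p-1)}\le e^{-k}$, and so

$$\mathsf P(S^+>\theta+kt)\le e^{2ku}\,\mathsf P(S>\theta+kt)+e^{-k}.$$

Insert this into (4), subtract $\mathsf P(S>\theta+kt)$, and use $e^{2ku}-1\le4ku$. ∎

*Proof of Theorem 2.* Put

$$k=\lceil80\ln(8/\delta)\rceil,\qquad K=\lceil2400k/\varepsilon\rceil,\qquad\xi=e^{-k/80}\le\delta/8 .$$

Build the cells of Sec. 3. Within each level, cut them at the points where the conditional mass to the left, or to the right, equals $(1+1/K)^{-j}$, for $j=1,\dots,2kK$. Round on the resulting $O(kKL)$ cells as before. This is the claimed number of points.

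We keep the definitions (3), so Lemma 1 still holds. In addition, given the level, every cell has probability at most $e^{-k}$ plus $1/K$ times the probability to its right. The same holds for its left. Applying this to the one cell that can straddle the end of a half-line $I$, we obtain, given the level,

$$\mathsf P\big(\mathbf 1[\omega_i\in I]\ne\mathbf 1[\hat\omega_i\in I]\big)\le\frac1K\mathsf P(\omega_i\in I)+e^{-k}. \tag{5}$$

The function $\varphi(t)=\sum_i\mathsf E\min(1,s_i^2/t^2)$ is continuous on $[0,\infty)$ and tends to zero. If $\varphi(0)\le k$, take $t=0$. Otherwise take $t>0$ with $\varphi(t)=k$. In both cases, Lemma 1(iii) gives $\mathsf E\,\Gamma(t)\le2k+1\le3k$. By the Chernoff bounds, except with probability $2\xi$, the levels satisfy

$$\Gamma(t)\le6k,\qquad\text{and, if }t>0,\quad\sum_i\min(1,s_i^2/t^2)\ge k/2 .$$

Condition on such levels, and let $p$ be the conditional probability of $S>\theta$.

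We first round the terms with $\nu_i\le t$. If $t=0$, nothing changes. If $t>0$, their squared noises sum to at most $6kt^2$. Given their cells, Hoeffding's inequality shows that their total error exceeds $kt$ in absolute value with probability at most $2e^{-k/3}$. Otherwise a flip requires $|S-\theta|\le kt$.

Choose $0\le a_i\le\min(1,s_i/t)$ with $\sum a_i^2=k/2$. By Lemma 1(ii), Lemma 4 applies. The first step therefore flips with probability at most $\varepsilon p/2+4\xi$, and leaves a tail probability $p_0\le2p+4\xi$.

At most $6k$ terms remain, and we round them one at a time. Conditioning on the other terms and using (5), each step flips with probability at most $1/K$ times the current tail probability, plus $e^{-k}$. By Lemma 3, these steps contribute at most

$$12k\Big(\frac{p_0}K+e^{-k}\Big)\le\frac{\varepsilon}{200}(2p+4\xi)+\xi .$$

The conditional probability of a flip is thus at most $\varepsilon p+6\xi$. Averaging over the levels, and adding the exceptional probability $2\xi$, completes the proof. ∎

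## C. THE LOWER BOUNDS

We use weights so widely separated that a sum reveals the size of its largest summand, as in [9]. Queries of different lengths then probe different parts of the weight distribution.

Put $\gamma=17\varepsilon$ and $p_t=\frac12(1-\gamma)^{2t-2}$. Let $J$ be the largest index with $p_J\ge4/m$. Since $-\ln(1-\gamma)\le21\varepsilon$,

$$J>\frac{\ln(m/8)}{42\varepsilon}=\Omega(\varepsilon^{-1}\log m).$$

For $1\le t\le J$, put $j_t=\lfloor1/(2p_t)\rfloor$ and $h_t(p)=1-(1-p)^{j_t}$. Then $1\le j_t\le m/8$ and $\frac14\le j_tp_t\le\frac12$. On $[0,p_t]$ the derivative of $h_t$ is at least $j_t/2$, so

$$h_t(p_t)-h_t\big((1-\gamma)p_t\big)\ge\gamma/8>2\varepsilon . \tag{6}$$

For $z\in\{0,1\}^J$, let $F^z$ be the distribution of $m^{3Y}$, where $Y\in\{0,\dots,J\}$ and

$$\mathsf P(Y\ge t)=(1-\gamma)^{z_t}p_t\qquad(1\le t\le J).$$

A sum of at most $m$ such weights lies in $[m^{3y},m^{3y+1}]$, where $y$ is the largest of the $Y$'s.

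*Proof of Theorem 3(a).* Take $F=F^0$ and a query selecting $j_t$ terms. By (6), the score lies in $[m^{3t},m^{3t+1}]$ with probability greater than $2\varepsilon$. The score under $\hat F$ must therefore lie there with positive probability. Its summands are non-negative, so the largest of them then lies in $[m^{3t-1},m^{3t+1}]$. These $J$ intervals are disjoint, and each meets the support of $\hat F$. ∎

*Proof of Theorem 3(b).* For each binary $m\times J$ matrix, give term $i$ the distribution $F^z$, where $z$ is row $i$. Suppose that two matrices lead to the same memory state.

In column $t$, there cannot be $j_t$ rows where the first matrix has 0 and the second has 1. Otherwise the query selecting these rows, with $\theta=m^{3t-1}$, would have the tails $h_t(p_t)$ and $h_t((1-\gamma)p_t)$. By (6), no answer is within $\varepsilon$ of both. The same holds with the matrices exchanged, so each column differs in fewer than $m/4$ rows.

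A Hamming ball of radius $m/4$ in $\{0,1\}^m$ has at most $2^{0.82m}$ elements. One state therefore serves at most $2^{0.82mJ}$ matrices, and at least $2^{0.18mJ}$ states are needed. ∎

## D. GROUPS OF DEPENDENT TERMS

Let $\mathcal Q(Y,h)$ be the supremum of $\mathsf P(Y\in I)$ over closed intervals of length $h$. We use three published results, in which $C$ denotes absolute constants.

- *Kolmogorov–Rogozin inequality* [19]. For independent $Y_i$ and $h>0$, we have $\mathcal Q(\sum Y_i,h)\le C\big(\sum_i(1-\mathcal Q(Y_i,h))\big)^{-1/2}$.
- *Mean central limit theorem* [14]. A sum of independent centered $Y_i$, with total variance $\tau^2>0$, is within Wasserstein-1 distance $\tau^{-2}\sum\mathsf E|Y_i|^3$ of the centered Gaussian of variance $\tau^2$.
- *Vapnik–Chervonenkis bound* [10]. For $M$ independent samples from a distribution on $\mathbb R^d$, the largest error of the empirical measure over all half-spaces has expectation at most $C\sqrt{d/M}$.

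*The levels.* Among the support points of $F$, choose the vertices of a simplex of maximal volume in their affine hull, as for the barycentric spanners of [4]. Remove mass at equal rates from these vertices until one is exhausted. Repeat with what remains.

Parametrizing by the mass $u$ removed so far, $F$ is the average over $u\in(0,1)$ of the uniform distributions on vertex sets $\Delta_u$, each of size at most $d+1$. Let level $\ell<L$ be $2^{-\ell-1}<u<2^{-\ell}$, and let level $L$ be $u<2^{-L}$. Write $G_\ell$ for the conditional distribution at level $\ell$.

Fix a linear form, and let $w_\ell$ be the difference between its largest and smallest values on the support of $G_\ell$. By maximality and Cramer's rule, every point remaining at time $u$ is an affine combination of $\Delta_u$ with coefficients in $[-1,1]$. For $u$ in level $\ell+1$, this includes the whole support of $G_\ell$. The form therefore varies by at least $w_\ell/(d+1)$ on $\Delta_u$, and any shorter interval misses a vertex.

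Now put $X_i=\langle\boldsymbol q_i,\boldsymbol\omega_i\rangle$. Define $\nu_i$ and $s_i$ by (3), using the numbers $w_\ell$ of this form and omitting the factor $|q_i|$. Lemma 1(iii) holds as before. We have just shown that, given the level,

$$\mathcal Q(X_i,h)\le1-\frac1{d+1}\qquad\text{for }0<h<\frac{s_i}{d+1}. \tag{7}$$

*The summary.* Fix $\eta>0$, and consider samples of size $O(d/\eta^2)$ from $G_\ell$. Associate with each sample its first moments, its second moments, and its largest half-space error. This is a vector of dimension $O(d^2)$. By Carathéodory's theorem, its expectation is a convex combination of $O(d^2)$ of its values.

The corresponding mixture $\hat G_\ell$ of empirical measures has $O(d^3/\eta^2)$ points, all in the support of $G_\ell$. It has exactly the mean and covariance of $G_\ell$, and half-space error at most $\eta$. The summary mixes the $\hat G_\ell$ with the original level masses.

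*Proof of Theorem 4.* Let $k$ be a positive even integer, and let $t\ge0$ be the smallest number with $\sum_i\mathsf P(s_i>t)\le k$. Call a group *heavy* if $\nu_i>t$. By Lemma 1(iii), the expected number of heavy groups is at most $2k+1$. If $t>0$, then $\sum_i\mathsf P(s_i\ge t)\ge k$. In that case, except with probability $e^{-k/8}$, at least $k/2$ groups have $s_i\ge t$.

Condition on levels outside this exception. Let the *head* consist of the heavy groups together with, if $t>0$, the first $k/2$ groups with $s_i\ge t$. Let $Z$ be the score of the head. Let $Y$ and $\hat Y$ be the scores of the other groups before and after replacement.

If $t=0$, then $Y$ and $\hat Y$ are the same constant. If $t>0$, apply the Kolmogorov–Rogozin inequality with $h=t/(2d+2)$ and (7). Covering an interval of length $t$ by $2d+2$ intervals of length $h$ gives

$$\mathcal Q(Z,t)=O\big(d^{3/2}/\sqrt k\big).$$

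The variables $Y$ and $\hat Y$ have equal means and variances, and their summands have ranges at most $t$. If the variance is zero, they coincide. Otherwise both are within Wasserstein-1 distance $t$ of the same Gaussian. They can thus be coupled, independently of $Z$, with $\mathsf E|Y-\hat Y|\le2t$. Hence

$$\big|\mathsf P(Z+Y>\theta)-\mathsf P(Z+\hat Y>\theta)\big|\le\mathcal Q(Z,t)\,\mathsf E\Big(1+\frac{|Y-\hat Y|}t\Big)\le3\,\mathcal Q(Z,t).$$

Finally, replacing the groups of the head one at a time costs at most $\eta$ each. After averaging over the levels, the total error is at most

$$e^{-k/8}+O\big(d^{3/2}/\sqrt k\big)+3k\eta .$$

This is at most $\varepsilon$ if $k$ is a sufficiently large multiple of $d^3/\varepsilon^2$ and $\eta=\varepsilon/(9k)$. Each of the $L+1$ levels then has $O(d^9\varepsilon^{-6})$ points. ∎

## E. THE ONE-PASS ALGORITHM

We first note that the bounds on tails in Theorems 1 and 2 survive mixing. Suppose that each $F_i$ is a finite mixture, and that some components are replaced by their summaries. Condition on the component chosen by each term, and on the weights drawn from unreplaced components. These weights only shift $\theta$, so the theorems apply to the remaining terms. Averaging gives the same bound, $\varepsilon$ or $\varepsilon T+\delta$, without conditioning.

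*Proof of Theorem 5.* We use the merge-and-reduce scheme of [18, 1]. Put $H=\lceil\log\bar n\rceil$. Use the summaries of Theorem 1 for (a) and of Theorem 2 for (b), with accuracies $\varepsilon/(2H)$ and $\delta/(2H)$. Let $A$ be the bound on their number of points.

A global counter records the number of documents. For each term, an arriving non-zero weight forms a block of size 1. Whenever the term has two blocks of equal size, they are merged by averaging their distributions. If the merged block represents more than $A$ weights, its distribution is replaced by its summary. The stored distribution of the term is the mixture of its blocks and a point mass at zero, in proportion to their counts.

A term holds at most $H+1$ blocks of at most $A$ points. This gives the stated storage.

For the error, let $T_h$ be the tail obtained by performing only the replacements in blocks of size at most $2^h$. Then $T_0=T$ and $T_H=\tilde T$. Passing from $h-1$ to $h$ replaces some mixture components of each term by their summaries. In case (a), each step therefore costs at most $\varepsilon/(2H)$. In case (b),

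$$|T_h-T_{h-1}|\le\frac{\varepsilon T_{h-1}+\delta}{2H},$$

and Lemma 3 gives $|\tilde T-T|\le\varepsilon T+\delta$.

Each replacement summarizes at most $2A$ points. With sorting, prefix sums and binary search for the cell boundaries, it takes $O(A\log A)$ operations. A term with $n'$ non-zero weights undergoes at most $2n'/A$ replacements, and merging its smaller blocks costs $O(n'\log A)$. The amortized time is therefore $O(\log A)$ per non-zero weight. ∎
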